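\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1_n}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}

\title{On the Attainability of the Variance Lower Bound for Experimental Designs of Network A/B Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the linear model of network interference, the variance of the estimated treatment effect in an A/B test with $n$ users is at least $\sigma^2/n$. Equality requires three graph cut objectives to vanish together. This is possible only if the number of edges is divisible by four and the users can be split into two halves with equal degree sums. We prove that these two conditions are also sufficient for two classes of networks: those with no isolated users and maximum degree at most $c_0\sqrt n$, for an absolute constant $c_0>0$, and sufficiently large $d$-regular networks with $n>4(d+1)$. Two examples show that the order $\sqrt n$ and the inequality $n>4(d+1)$ are best possible. The second threshold comes from Legendre's three-square theorem.
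\end{abstract}

\section{Introduction}

When the participants of an A/B test are linked in a social network, the treatment of one user can change the responses of others, and a good design must take the links into account \citep{parker2017,koutra2021}. \cite{zhang2023} expressed the design criteria through three graph cut objectives and proposed a rerandomization algorithm that makes them small; see also \cite{zhang2025}. That paper measures a design by its gap to a variance lower bound, and notes that the bound need not be attainable on a given network. We ask when the gap can be closed completely under network interference, called Scenario II there. In this section, we state the design problem and then relate it to earlier work on graph cuts.

\subsection{Optimal Designs under Network Interference}

Consider a simple graph with $n$ vertices, $m$ edges, maximum degree $\Delta$ and adjacency matrix $W=\{w_{ij}\}$. A design is a vector $\x\in\{-1,1\}^n$. The responses follow
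\[
\mathbf y=\alpha_0\one+\alpha_1W\one+\beta\x+\gamma W\x+\boldsymbol\varepsilon,
\]
with independent errors of mean zero and variance $\sigma^2$. Let $\Pi$ be the orthogonal projection onto the span of $\one$, $W\one$ and $W\x$. The least squares estimator of $\beta$ satisfies
\begin{equation}\label{eq:lb}
\mathrm{Var}(\hat\beta)=\sigma^2\{\x^\top(I-\Pi)\x\}^{-1}\geq\sigma^2/n,
\end{equation}
with equality if and only if
\begin{equation}\label{eq:ideal}
\x^\top\one=0,\qquad \x^\top W\one=0,\qquad Q(\x):=\x^\top W\x=0.
\end{equation}
We call a design \emph{balanced} if it meets the first equation, \emph{doubly balanced} if it meets the first two, and \emph{ideal} if it meets all three.

Write $A=\{i:x_i=1\}$, and let $m(A)$ count the edges inside $A$. For a doubly balanced design, the cut has $m-2m(A)$ edges, so
\begin{equation}\label{eq:mod}
Q(\x)=8m(A)-2m.
\end{equation}
We therefore call an integer $\theta$ \emph{admissible} if $\theta\equiv-2m\pmod 8$. Two conditions are necessary for an ideal design:
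\begin{itemize}
\item[(C1)] the vertices can be split into two halves with equal degree sums;
\item[(C2)] $m$ is divisible by four.
\end{itemize}
Both depend on the degree sequence alone. We study how large the degrees can be before these conditions cease to be sufficient.

\subsection{Exact Graph Cut Problems}

An ideal design is a bisection with exactly a quarter of the edges inside each half. The algorithm of \cite{zhang2023} bounds $|\x^\top W\one|$ by a sum of gaps in the degree sequence and accepts a design once $|Q(\x)|$ falls below a fixed quantile of its approximate distribution. It does not decide whether \eqref{eq:ideal} has a solution.

Cuts containing half of the edges appear in the theory of balanceable graphs \citep{caro2021}. They have been constructed for classes such as grids, certain circulants and cubic graphs \citep{dailly2021,ahanjideh2024}, with no constraint on the sizes or degree sums of the parts. \cite{kwan2023} proved that large Ramsey graphs have induced subgraphs with any prescribed number of edges up to $(1-\epsilon)m$, the number of vertices being free. \cite{balister2025} obtained a local limit theorem for subsets of fixed size in dense random graphs. We know of no earlier result that solves \eqref{eq:ideal} for all large graphs under degree conditions like ours. In particular, we make no spectral or pseudorandomness assumption.

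\section{A Random Design Algorithm with Blocks}

Splitting pairs of vertices at random is a standard way to generate a bisection \citep{lee2013}, and \cite{zhang2023} forms the pairs by ranking the degrees. We also allow blocks of four vertices, and we freeze some vertices.

\begin{alg}\label{alg}
We generate a random vector $\x$ as follows.
\begin{itemize}
\item[\bf Step 1:] Choose $a,b_1,\ldots,b_N\in\{-1,0,1\}^n$ with disjoint supports, where each block $b_j$ has between one and four nonzero entries.
\item[\bf Step 2:] Draw independent uniform signs $z_j$ and return $\x=a+\sum_jz_jb_j$.
\end{itemize}
\end{alg}

Vertices outside the supports are left unassigned. The choice of blocks controls the mean
\[
\mu=\E Q(\x)=Q(a)+\sum_jQ(b_j),
\]
and rerandomization brings $Q(\x)$ close to this mean on every network.

\begin{proposition}\label{prop:block}
There is an absolute constant $c>0$ such that Algorithm \ref{alg} satisfies
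\[
\P\big(|Q(\x)-\mu|\leq16\|W\x\|_\infty+48\big)\geq c/\sqrt n.
\]
\end{proposition}

The work lies in removing the remaining error without disturbing the two balance constraints.

\section{Asymptotic Results on the Existence of Ideal Designs}

Our first result allows an irregular degree sequence.

\begin{proposition}\label{prop:sparse}
There is an absolute constant $c_0>0$ with the following property. Suppose that a network has no isolated vertices, has $\Delta\leq c_0\sqrt n$, and satisfies (C1). Then every admissible $\theta$ with $|\theta|\leq c_0n$ equals $Q(\x)$ for some doubly balanced design $\x$. In particular, the lower bound \eqref{eq:lb} is attained if and only if (C2) holds.
\end{proposition}

In this range, the degree sequence alone decides whether the bound is attained. For regular networks, (C1) says that $n$ is even, and much larger degrees are allowed.

\begin{proposition}\label{prop:regular}
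There is an absolute constant $n_0$ with the following property. Suppose that $n\geq n_0$ is even and that the network is $d$-regular, with $d\geq1$ and
\[
n>4(d+1).
\]
Then every admissible $\theta$ with $|\theta|\leq n/200$ equals $Q(\x)$ for some doubly balanced design $\x$. In particular, the lower bound \eqref{eq:lb} is attained if and only if $8$ divides $nd$.
\end{proposition}

In both propositions, a doubly balanced design with $|Q(\x)|\leq4$ exists even when (C2) fails.

The proof of Proposition \ref{prop:regular} compares the neighborhoods of the vertices. If many pairs have slightly different neighborhoods, we reserve some of them to correct the error, in the spirit of the absorbing method \citep{rodl2006}. If many neighborhoods are far apart, we use Fourier inversion. In the remaining case, almost all vertices fall into large classes with identical neighborhoods, and we solve a quadratic Diophantine equation. This last case determines the threshold.

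\section{Study of Extremal Networks}

Both examples are disjoint unions of cliques. If $s_j$ is the sum of $\x$ over the $j$-th clique, then
\begin{equation}\label{eq:cliques}
Q(\x)=\sum_js_j^2-n.
\end{equation}

\subsection{Example I: Two Cliques and a Matching}

\begin{proposition}\label{prop:ex1}
There are arbitrarily large networks with no isolated vertices and $\Delta=(1+o(1))\sqrt{n/2}$ that satisfy (C1) and (C2) and have no ideal design.
\end{proposition}

Here the degree constraint forces a whole clique into one treatment group. Hence the order $\sqrt n$ in Proposition \ref{prop:sparse} cannot be improved.

\subsection{Example II: Four Cliques}

\begin{proposition}\label{prop:ex2}
For $d\geq1$, the union of four disjoint cliques of size $d+1$ satisfies (C1) and (C2). It has an ideal design if and only if $d+1$ is not of the form $4^i(8j+7)$ with integers $i,j\geq0$.
\end{proposition}

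This network is $d$-regular with $n=4(d+1)$. Thus Proposition \ref{prop:regular} fails for infinitely many $n$ if its strict inequality is relaxed to a weak one.

\section{Conclusion}

The two evident necessary conditions for attaining the variance lower bound are sufficient up to degree $c_0\sqrt n$ for networks without isolated users, and below degree $n/4-1$ for large regular networks. The first range is sharp up to the constant, and the second is sharp exactly. We have not determined the best $c_0$, and our $n_0$ is very large. The results concern exact attainment, and the examples do not assert a large loss of efficiency.

\appendix
\section*{Appendix: Proofs}

The letter $c$ denotes a positive absolute constant that may change between occurrences. All implied constants are absolute. A probability is \emph{negligible} if it is eventually smaller than every fixed power of $1/n$. We use three standard facts about independent uniform signs.
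\begin{itemize}
\item[(F1)] A polynomial $Y$ of degree at most two satisfies $\|Y\|_k\leq(k-1)\|Y\|_2$ for $k\geq2$ \citep[Chapter 9]{odonnell2014}.
\item[(F2)] If a subset of $\{-1,1\}^N$ has probability in $[p,1-p]$, where $p>0$, then its outer vertex boundary has probability at least $c_p/\sqrt N$, with $c_p>0$ depending only on $p$. This follows from \cite{harper1966}.
\item[(F3)] If $X$ is a sum of indicators and each sign enters at most $k$ of them, then $\P(X\leq\E X/2)\leq\exp\{-\E X/(10k)\}$ \citep{gavinsky2015}.
\end{itemize}

\subsection*{Proof of Proposition \ref{prop:block}}

Let $Y=Q(\x)-\mu$, and assume that $Y$ is not identically zero. By (F1) and H\"older's inequality, $\E|Y|\geq\|Y\|_2/9$. Since $\E Y=0$, the Cauchy--Schwarz inequality shows that $\P(Y>0)$ and $\P(Y<0)$ are both at least $1/324$. By (F2), with probability at least $c/\sqrt n$ we have $Y\leq0$ while flipping some $z_j$ makes $Y$ positive. That flip changes $Q$ by $-4z_jb_j^\top W\x+4Q(b_j)$, which is at most $16\|W\x\|_\infty+48$. \qed

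\subsection*{Proof of Proposition \ref{prop:sparse}}

We take $c_0$ sufficiently small, so that $n\geq c_0^{-2}$ is large. No other constant below depends on $c_0$.

\paragraph{Step 1: Balancing the degrees with few vertices.}
We use a reordering argument familiar from integer programming \citep{eisenbrand2020}. Rank the vertices by degree, pair consecutive ones, and let $\x^0$ split every pair. At most $\Delta$ pairs have unequal degrees, and $|\one^\top W\x^0|\leq\Delta$.

Let $\x^1$ be a doubly balanced design closest to $\x^0$ in Hamming distance. It is obtained from $\x^0$ by disjoint swaps between the treatment groups, each changing $\one^\top W\x/2$ by an integer of absolute value at most $\Delta$. The final value is zero. Hence we can order the swaps so that a positive value is always followed by a decrease and a negative value by an increase. The successive values are then integers in $[-\Delta,\Delta]$. They are distinct, since otherwise some swaps could be omitted. So there are at most $2\Delta$ swaps.

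Let $U$ be the union of the pairs that have unequal degrees or meet a swap, and let $a$ equal $\x^1$ on $U$ and zero elsewhere. Then $|U|\leq10\Delta$ and $a^\top\one=a^\top W\one=0$. For every $k$, the set $V_k$ of vertices of degree $k$ outside $U$ has even size.

\paragraph{Step 2: Pairing the other vertices.}
Choose independent uniform pairings of the sets $V_k$, and write $u'$ for the partner of $u$. Call a pair \emph{good} if it has no neighbor in $U$ and is joined to some other pair by exactly one edge.

Call $u\notin U$ \emph{ordinary} if it has no neighbor in $U$, its own class has at least $20\Delta$ vertices, and it has at most $|V_k|/20$ neighbors in each $V_k$. Since $V_k$ carries $k|V_k|$ edge ends, at most $20k$ vertices violate the last condition for a given $k$. Thus only $O(\Delta^2)$ vertices are not ordinary.

Fix an ordinary $u$ and a neighbor $v\in V_k$, so that $|V_k|\geq20$. The probability that $u'$ equals $v$ or is adjacent to $v$ is at most $\Delta/(20\Delta-1)\leq1/19$. Given any other ordinary value of $u'$, the probability that $v'$ is adjacent to $u$ or $u'$ is at most $(|V_k|/10)/(|V_k|-3)\leq2/17$. If neither event occurs, $\{u,u'\}$ is good. The expected number of vertices outside good pairs is therefore at most $(1/19+2/17)n+O(\Delta^2)\leq n/5$. The expected number of pairs that are edges is at most $\Delta^2$. By Markov's inequality, we can fix a pairing with at least $n/3$ good pairs and at most $10\Delta^2$ pairs that are edges.

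Give each pair the block $b_i=e_u-e_{u'}$, where $e_u$ is a coordinate vector. Every output of Algorithm \ref{alg} is then doubly balanced. Also $|\mu|\leq30\Delta^2$, so $|\mu-\theta|\leq2c_0n$. An even number of edges leave each pair. Hence, for a good pair $i$, the sum $\sum_{j\neq i}b_i^\top Wb_j$ is even, and at least two pairs $j\neq i$ have $b_i^\top Wb_j=\pm1$. Fix two of them as the \emph{witnesses} of $i$.

\paragraph{Step 3: Adjusting the mean.}
Say that distinct pairs $i,j$ \emph{interact} if $b_i^\top Wb_j\neq0$. Each pair interacts with at most $2\Delta$ others. Take a maximal matching $\mathcal M$ in the interaction graph.

(a) Suppose that $|\mathcal M|\geq n/12$. Keep each edge of $\mathcal M$ independently with probability $1/10$. With positive probability, at least $n/200$ edges are kept and at least half of the good pairs are untouched, meaning that the kept edges avoid the pair and its witnesses. Let $\mathcal G$ be the set of untouched good pairs. For a kept edge $ij$, replacing $b_i,b_j$ by one block $b_i\pm b_j$ moves $\mu$ by $2$ or $4$ in the direction of our choice. Do this until $|\mu-\theta|\leq4$.

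(b) Suppose that $|\mathcal M|<n/12$. Leave the blocks unchanged, and let $\mathcal G$ be the set of good pairs missed by $\mathcal M$. No two of these interact.

In both cases $|\mathcal G|\geq n/6$, and all outputs remain doubly balanced.

\paragraph{Step 4: Removing the error.}
For $i\in\mathcal G$, flipping $z_i$ changes $Q$ by $-4T_i$, where
\[
T_i=z_i\sum_{j\neq i}(b_i^\top Wb_j)z_j
\]
in terms of the final blocks. The variable $T_i$ is symmetric and takes even values. It has at most $2\Delta$ nonzero coefficients, all in $[-4,4]$, and two of them are $\pm1$. Since $\P(T_i\neq0)\geq1/2$ and $\E T_i^2\leq32\Delta$, we have $\P(0<T_i\leq20\sqrt\Delta)\geq1/5$.

Let $T'$ be the sum over $j$ with the two witnesses omitted. It is even and symmetric, and a flip changes it by at most $8$. Either $\P(|T'|\leq4)\geq1/2$, or (F2) applies to $\{T'>4\}$, whose outer boundary lies in $\{|T'|\leq4\}$. So $\P(|T'|\leq4)\geq c/\sqrt\Delta$. Adding the witnesses gives $\P(T_i=2)\geq c/\sqrt\Delta$.

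Each sign enters at most $5\Delta$ of the $T_i$. By (F3), outside an event of probability $4\exp(-cn^{1/4})$, the following holds in each of the two directions. At least $cn/\sqrt\Delta$ flips in $\mathcal G$ move $Q$ by exactly $8$, and at least $cn$ move it by an amount in $[8,80\sqrt\Delta]$. By Proposition \ref{prop:block}, some such design also has $|Q(\x)-\mu|\leq64\Delta$. Its error $r=|Q(\x)-\theta|$ is a multiple of $8$. It is at most $68\Delta$ in case (a) and at most $3c_0n$ in case (b).

Select $\lceil10\sqrt\Delta\rceil$ flips of the first kind and then $r/8$ further flips of the second kind, all directed toward $\theta$ and no two interacting. In case (a) this can be done greedily because $\Delta^2\leq c_0^2n$. In case (b) there are enough flips and no interactions. The effects of the selected flips add. Apply flips of the second kind until the error is at most $80\sqrt\Delta$, and finish with flips of the first kind. \qed

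\subsection*{Proof of Proposition \ref{prop:regular}}

Every balanced design of a regular network is doubly balanced. Put $L=\sqrt n\log n$. By Hoeffding's inequality, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:field}
\|W(\x-a)\|_\infty\leq L
\end{equation}
except with negligible probability. We first state two lemmas.

\begin{lemma}\label{lem:complete}
Let $U$ be a vertex set of even size at most $n/500$, and let $|\mu_0|\leq n/100$. There are blocks $b_j$, each with sum zero, whose supports partition the complement of $U$ and which satisfy $|\sum_jQ(b_j)-\mu_0|\leq4$.
\end{lemma}

\begin{proof}
Greedily choose $\lceil n/200\rceil$ disjoint quadruples $(u,v,u',v')$ outside $U$, where $uv$ is an edge and $u',v'$ are adjacent to neither $u$ nor $v$. This is possible because $d<n/4$ and fewer than $n/2$ vertices cannot meet every edge. The signs $(1,1,-1,-1)$ give $Q\in\{2,4\}$, and $(1,-1,1,-1)$ gives the opposite value. Switching the quadruples one at a time moves the total from at most $-n/100$ to at least $n/100$ in steps of at most $8$. On the remaining vertices, the complement graph has a Hamilton cycle by Dirac's theorem. So these vertices split into nonadjacent pairs, whose blocks have $Q=0$.
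\end{proof}

Let $D(u,v)$ be the set of vertices other than $u,v$ that are adjacent to exactly one of them. By regularity, it has even size.

\begin{lemma}\label{lem:absorb}
Let $(u_i,v_i)$ be at most $n^{0.59}$ disjoint pairs. Suppose that $Z=\bigcup_iD(u_i,v_i)$ meets none of the pairs and that $|Z|\leq n^{0.996}$. For uniform $y\in\{-1,1\}^Z$, define the integers
\[
\lambda_i=\frac12\sum_{v\in Z}(w_{u_iv}-w_{v_iv})y_v,\qquad S=\sum_i|\lambda_i|.
\]
Suppose that, with probability at least $1/n$, we have $S\geq n^{0.55}$ and the subset sums of the $|\lambda_i|$ fill $\{0,\ldots,S\}$. Then some balanced design has $Q=\theta$.
\end{lemma}

\begin{proof}
Take a set $Z'$ of size $|Z|$ that avoids $Z$ and the pairs. Let $a$ equal $y$ on $Z$, a copy of $-y$ on $Z'$, and zero elsewhere. As a polynomial in $y$, $Q(a)$ has $L^2$ norm $O(|Z|)$. By (F1) and Hoeffding's inequality, $|Q(a)|\leq n/1000$ and $\|Wa\|_\infty\leq L$ except with negligible probability. Fix $y$ with these properties and those in the hypothesis.

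Put $g_i=e_{u_i}-e_{v_i}$. Apply Lemma \ref{lem:complete} to the union of $Z$, $Z'$ and the pairs, with $\mu_0=\theta-Q(a)-\sum_iQ(g_i)$. Proposition \ref{prop:block} and \eqref{eq:field} give a vector $\x$ with sum zero, unassigned exactly on the pairs, such that $Q(\x)+\sum_iQ(g_i)=\theta+O(L)$. Since $g_i^\top Wg_j=0$ for $i\neq j$,
\[
Q\Big(\x+\sum_iz_ig_i\Big)=Q(\x)+\sum_iQ(g_i)+4\sum_iz_i\lambda_i
\]
for all signs $z_i$. These values are admissible and form a progression with step $8$ and half-length $4S\geq4n^{0.55}$. Hence they include $\theta$.
\end{proof}

If $|D(u_i,v_i)|=2k>0$, then $\lambda_i+k$ is binomial with parameters $2k$ and $1/2$. Therefore
\begin{equation}\label{eq:binom}
\P(|\lambda_i|=1)\geq\P(\lambda_i=0)\geq1/(2\sqrt k).
\end{equation}

Call $u,v$ \emph{twins} if $D(u,v)$ is empty, that is, if exchanging them is an automorphism. This is an equivalence relation. Each class is a clique or an independent set, and every other vertex is adjacent to all or none of it. A class is \emph{large} if it has at least $n^{0.6}$ vertices. Let $V_0$ be the union of the other classes. We distinguish three cases.

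\subsubsection*{Case 1: There are at least $n^{0.98}$ disjoint pairs with $1\leq|D(u,v)|\leq n^{0.38}$}

Join two pairs if one meets the set $D$ of the other. This auxiliary graph has average degree at most $2n^{0.38}$, so it has an independent set of $N=\lfloor n^{0.59}\rfloor$ pairs. For these pairs, $Z$ meets none of them and $|Z|\leq n^{0.97}$.

Let $X$ count the indices with $|\lambda_i|=1$, and let $Y\geq X$ count those with $\lambda_i\neq0$. By \eqref{eq:binom}, $\E X\geq n^{0.4}/3$ and $\E(N-Y)\leq\E X$. Markov's inequality gives $\P(Y<n^{0.55})\leq2\E X/N$. For the event $\mathcal E=\{X\geq n^{0.38},\,Y\geq n^{0.55}\}$, we obtain
\[
\E X\leq n^{0.38}+2n^{0.55}\E X/N+N\P(\mathcal E).
\]
Thus $\P(\mathcal E)\geq\E X/(2N)\geq1/n$. On $\mathcal E$, every $|\lambda_i|$ is at most $X$, so the subset sums have no gaps. Lemma \ref{lem:absorb} applies.

\subsubsection*{Case 2: Case 1 fails and $|V_0|>n^{0.996}$}

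Delete from $V_0$ a maximal family of disjoint pairs as in Case 1. At least $n^{0.996}/2$ vertices remain, and any two of them are twins or have $|D(u,v)|>n^{0.38}$. Put each vertex of the network in a set $C$ independently with probability $1/1000$. By Chernoff's bound, we can fix $C$ and a set $R\subset V_0\setminus C$ such that $|R|\geq n^{0.995}$, the set $U=R\cup C$ has even size at most $n/500$, and
\begin{equation}\label{eq:far}
|C\cap D(u,v)|\geq n^{0.38}/2000\quad\text{whenever $u,v\in R$ are not twins.}
\end{equation}

Let $\x_U$ be a uniform balanced assignment of $U$, so that $|\E Q(\x_U)|\leq|U|$. Complete it by randomly signing the blocks of Lemma \ref{lem:complete}, with $\mu_0=\theta-\E Q(\x_U)$. The variable $f=(Q(\x)-\theta)/8$ is an integer, and we will show that $\P(f=0)>0$.

We can generate $\x_U$ by splitting a uniform pairing of $U$. The number of pairs that are edges has variance $O(n)$, because the indicators of disjoint edges have covariance $O(|U|^{-3})$ and those of intersecting edges are negatively correlated. So, for at least half of the pairings, the conditional mean of $Q(\x)$ is within $L$ of $\theta$. Proposition \ref{prop:block} and \eqref{eq:field} give
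\begin{equation}\label{eq:coarse}
\P(|f|\leq3L)\geq c/\sqrt n.
\end{equation}

Write $\chi(t)=\exp(2\pi\mathrm it)$, and let $\|t\|$ be the distance from $t$ to the nearest integer. For $H\subset U$ and uniform $y\in\{0,1\}^H$, let $q_H(y)$ count the edges inside $\{v:y_v=1\}$. Define
\[
\psi_H(t)=\sup_{\ell\text{ real affine}}\big|\E\chi\{tq_H(y)+\ell(y)\}\big|.
\]
By \eqref{eq:mod}, once the design outside $H$ is fixed, $f$ equals $q_H$ plus an affine function. The indicator of $\sum y_v=s$ is $\int_0^1\chi\{u(\sum y_v-s)\}\,du$. Hence
\begin{equation}\label{eq:slice}
\Big|\E\Big[\chi\{tq_H(y)+\ell(y)\}\,\Big|\,\sum y_v=s\Big]\Big|\leq\frac{\psi_H(t)}{\P(\sum y_v=s)}.
\end{equation}

Part (i) of the next lemma adapts the multiplicative inequality of \cite{bentkus1997}. The use of decoupling and of many disjoint tuples of rows follows \cite{costello2006} and \cite{kwan2023}.

\begin{lemma}\label{lem:fourier}
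(i) If $n^{-0.68}\leq\|t-t'\|\leq n^{-0.001}$, then $\psi_U(t)\psi_U(t')=O(n^{-50})$.

(ii) There are disjoint sets $H_1,\ldots,H_{200}\subset U$, each of size at most $n^{0.004}$, such that $\psi_{H_j}(t)=O(n^{-0.05})$ whenever $\|t\|\geq n^{-0.001}$.
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality to duplicate the variables in $H\cap C$, and then average over those in $H\cap R$. This gives
\begin{equation}\label{eq:dec}
\psi_H(t)^2\leq\E\prod_{v\in H\cap R}|\cos\{\pi t(W\eta)_v\}|,
\end{equation}
where $\eta$ is supported on $H\cap C$ and its entries there are independent differences of two fair bits. We also use $|\cos\pi u|\leq1-4\|u\|^2$.

(i) Put $\tau=\|t-t'\|$. Take independent copies $y,y'$, and condition on the set $I$ where they agree and on their values outside $I$. Then $tq_U(y)-t'q_U(y')$ equals $(t-t')q_I$ plus an affine function. Hence $\psi_U(t)\psi_U(t')\leq\E\psi_I(\tau)$, where $I$ is a uniform subset of $U$. By Jensen's inequality and \eqref{eq:dec},
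\begin{equation}\label{eq:mult}
\{\psi_U(t)\psi_U(t')\}^2\leq\E\exp\Big(-2\sum_{v\in R}\|\tau(W\eta)_v\|^2\Big).
\end{equation}
Now the entries of $\eta$ on $C$ are independent and take the values $-1,0,1$ with probabilities $1/8,3/4,1/8$.

Fix $r=10^5$. The twin classes in $V_0$ have fewer than $n^{0.6}$ vertices, so $R$ contains at least $c|R|$ disjoint groups of $2^r$ vertices with no twins inside a group. For one group, classify the columns in $C$ by their $0/1$ pattern on its rows. Call a pattern frequent if it occurs at least $2^{-2^r}n^{0.38}/4000$ times. By \eqref{eq:far}, any two rows of the group differ on a frequent pattern. A $0/1$ matrix with $2^r$ distinct rows has rank at least $r$. Thus some $r$ rows and $r$ frequent patterns form a nonsingular matrix $M$.

Let $s_j$ be the sum of $\eta$ over the columns with the $j$-th chosen pattern, and condition on the other entries of $\eta$. Put $\delta=n^{-0.496}$, and call the group \emph{quiet} if $\|\tau(W\eta)_v\|\leq\delta$ for the $r$ chosen rows. Multiplying by the adjugate of $M$ shows that a quiet group has
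\[
\|\tau\det(M)s_j+u_j\|=O(\delta),\qquad j=1,\ldots,r,
\]
for fixed numbers $u_j$. The $s_j$ are independent. Each has a log-concave, hence unimodal, distribution with largest atom $O(n^{-0.19})$. Divide the integers into runs of length $\lfloor1/(\tau|\det M|)\rfloor$. Each run contains $O(\delta/\tau+1)$ solutions $s_j$, and by unimodality the largest atoms of the runs sum to $O(\tau+n^{-0.19})$. So each of the $r$ conditions has probability
\[
O\{(\delta/\tau+1)(\tau+n^{-0.19})\}=O(n^{-0.001}).
\]
A group is therefore quiet with probability $O(n^{-100})$. By Markov's inequality, the same bound holds for the event that at least half of the groups are quiet. Outside that event, the sum in \eqref{eq:mult} is at least $c|R|\delta^2\geq cn^{0.003}$. This proves (i).

(ii) Put $k=\lfloor0.1\log_2n\rfloor$ and $J=\lceil n^{0.003}\rceil$. A \emph{system} consists of distinct $v_0,\ldots,v_k\in R$ and $u_1,\ldots,u_k\in C$ such that $w_{v_iu_j}-w_{v_0u_j}$ is zero for $j<i$ and is $\pm1$ for $j=i$. We build $200J$ disjoint systems one after another. Start from $2^k$ unused vertices of $R$ in different twin classes. By \eqref{eq:far}, their rows are distinct on the unused columns of $C$. At step $i$, choose an unused column $u_i$ that splits the current family, take $v_i$ from the smaller part, and keep the larger part. Take $v_0$ from the last family. Let each $H_j$ be the union of $J$ systems.

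Consider \eqref{eq:dec} for $H=H_j$. Call a system quiet if $\|t(W\eta)_{v_i}\|<\|t\|/4$ for all $i$. In a quiet system,
\[
\|t\{(W\eta)_{v_i}-(W\eta)_{v_0}\}\|<\|t\|/2,\qquad i=1,\ldots,k.
\]
Fix the other entries of $\eta$ and reveal $\eta_{u_k},\ldots,\eta_{u_1}$ in this order. The $i$-th inequality is decided when $\eta_{u_i}$ is revealed. It cannot hold for two consecutive values of $\eta_{u_i}$, so its conditional probability is at most $1/2$. A system is thus quiet with probability at most $2^{-k}$. Markov's inequality and \eqref{eq:dec} give
\[
\psi_{H_j}(t)^2\leq2^{1-k}+\exp(-J\|t\|^2/8)=O(n^{-0.1}).\qedhere
\]
\end{proof}

Let $\phi(t)=\E\chi(tf)$ for $t\in\mathbb R/\mathbb Z$, and let $\Lambda=\{t:|\phi(t)|\geq n^{-10}\}$. By \eqref{eq:slice}, $|\phi(t)|=O(\sqrt n\,\psi_U(t))$. Take a maximal set $\mathcal T\subset\Lambda$ that contains $0$ and has all distances greater than $n^{-0.001}$. Then $|\mathcal T|\leq n^{0.001}$. By Lemma \ref{lem:fourier}(i), every point of $\Lambda$ is within $n^{-0.68}$ of $\mathcal T$. In particular, $\Lambda$ has measure $O(n^{-0.679})$.

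Put $\omega=n^{0.51}$. We use the following kernel on $\mathbb Z$ and its Fourier transform:
\[
K(j)=\tanh\Big(\frac1{2\omega}\Big)\exp(-|j|/\omega),\qquad
\hat K(u)=\Big\{1+\frac{\sin^2\pi u}{\sinh^2(1/(2\omega))}\Big\}^{-1}.
\]
We have $1-\hat K(u)=O(\omega^2\|u\|^2)$ and $\hat K(u)=O(\omega^{-2}\|u\|^{-2})$. Hence $1-\sum_{t\in\mathcal T}\hat K(u-t)$ is $O(n^{-0.34})$ on $\Lambda$ and $O(n^{0.001})$ everywhere. Integrating it against $\phi(u)$ gives
\begin{equation}\label{eq:invert}
\P(f=0)=\sum_{t\in\mathcal T}\E\{K(f)\chi(tf)\}+O(n^{-1.019}).
\end{equation}

It remains to bound the terms with $t\neq0$. Call $|A\cap H_j|$ typical if its value has probability at least $n^{-0.03}$ under the binomial law with parameters $|H_j|$ and $1/2$. For independent fair bits on $U$, all 200 counts are atypical with probability at most $(n^{-0.02})^{200}=n^{-4}$. Under our design this probability is at most $n^{-3}$.

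Condition on the 200 counts and on the part $\x'$ of the design outside $\bigcup_jH_j$. The sets $A\cap H_j$ are then independent and uniform with the given sizes. Except with probability $O(n^{-3})$, some count is typical and $\|W\x'\|_\infty\leq2L$. In that case, \eqref{eq:slice} and Lemma \ref{lem:fourier}(ii) bound the conditional mean of $\chi(tf)$ by $O(n^{-0.02})$. Moreover, $f$ varies by only $O(n^{0.004}L)$, so $K(f)$ is conditionally constant up to a factor $1+O(n^{-0.005})$. Therefore
\[
|\E\{K(f)\chi(tf)\}|\leq O(n^{-0.005})\,\E K(f)+O(n^{-3}),\qquad t\in\mathcal T\setminus\{0\}.
\]
By \eqref{eq:coarse}, $\E K(f)\geq cn^{-1.01}$. Substituting in \eqref{eq:invert} gives $\P(f=0)=(1+o(1))\E K(f)>0$.

\subsubsection*{Case 3: $|V_0|\leq n^{0.996}$}

Let $V_1,\ldots,V_q$ be the large classes. Their sizes $n_i$ are at most $d+1$. For $u\in V_i$, let $\nu_i$ be the indicator of the neighborhood of $u$, with $u$ included if $V_i$ is a clique. This vector does not depend on $u$, and its support has at most $d+1$ elements. Let $B_{ij}$ be its value on $V_j$. Then $B$ is a symmetric $0/1$ matrix, and $B_{ii}=1$ exactly for the clique classes.

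Suppose that rows $i\neq j$ of $B$ are equal. Then all pairs in $V_i\times V_j$ have the same nonempty set $D\subset V_0$. Take $\lfloor n^{0.59}\rfloor$ disjoint pairs of this kind. Their values $\lambda$ coincide, so Lemma \ref{lem:absorb} applies by \eqref{eq:binom}. From now on, assume that the rows of $B$ are distinct. Write $\Sigma=\{s\in\mathbb R^q:\sum_is_i=0\}$.

\begin{lemma}\label{lem:rank}
The form $s^\top Bs$ has rank at least four on $\Sigma$.
\end{lemma}

\begin{proof}
Suppose not. Then $B$ has rank at most five, so $q\leq32$ and $d\geq n/33$. For every $i$,
\begin{equation}\label{eq:row}
\sum_jB_{ij}n_j=d+o(n).
\end{equation}
There are finitely many possibilities for $B$. Hence the vector $(n_j/n)$ is within $o(1)$ of the subspace of vectors $s$ for which $Bs$ is constant. That subspace thus contains a vector outside $\Sigma$. This vector is $B$-orthogonal to $\Sigma$, so $B$ has rank at most four.

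Choose a basis among the rows of $B$. Since $d>|V_0|$, every vertex has a neighbor in a large class, and no column of $B$ vanishes. The supports of the $\nu_i$ for the basis rows therefore cover all large classes. As $n>4(d+1)$, there are exactly four basis rows, and their supports overlap in $o(n)$ vertices. So each basis row has a $1$ in a column where the other three vanish. Every row of $B$ is then a combination of the basis rows with coefficients in $\{0,1\}$, and by \eqref{eq:row} exactly one coefficient is $1$. Thus $q=4$. The four supports now cover every vertex, which contradicts $n>4(d+1)$.
\end{proof}

\begin{lemma}\label{lem:pattern}
At least one of the following holds.
\begin{itemize}
\item[(a)] There are five large clique classes with no edges between them.
\item[(b)] There is $\xi\in\Sigma\cap\{-1,0,1\}^q$, with at most four nonzero entries, such that $\xi^\top B\xi=\sum_i\xi_iB_{ii}=0$. Moreover, $\nu=\sum_i\xi_i\nu_i$ has both odd and even entries, and its values on some two large classes differ by $1$ or $2$.
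\end{itemize}
\end{lemma}

\begin{proof}
In this proof, ``class'' means large class. If $B_{ii}=B_{jj}=B_{ij}$ for some $i\neq j$, take $\xi=e_i-e_j$. Then $\nu$ vanishes on $V_i$ and equals $\pm1$ on some class, so (b) holds.

Otherwise the clique classes are mutually nonadjacent and the independent classes are mutually adjacent. Assume that (a) fails, so there are $\kappa\leq4$ clique classes. Lemma \ref{lem:rank} gives $q\geq5$, so there is an independent class. The independent classes contain at most $2d+1$ vertices in total, and hence $d\geq n/7$. We claim that there are independent classes $i\neq i'$ and clique classes $j\neq k$ with
\begin{equation}\label{eq:orth}
B_{ij}-B_{i'j}=B_{ik}-B_{i'k}=:g.
\end{equation}

Let $\kappa=4$. If there are two independent classes, the claim follows from the pigeonhole principle. Suppose that $V_i$ is the only one. Since $n>4(d+1)$, some vertex has no neighbor in a clique class, so $n_i\geq d-o(n)$. Every clique class adjacent to $V_i$ then has size $o(n)$. The vertices of $V_i$ would have degree $o(n)$, a contradiction.

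Let $\kappa\leq3$. The clique classes contain at least $2d-o(n)$ vertices, so two of them, $V_j$ and $V_k$, have size at least $d/3$. The independent classes adjacent to no clique class contain at least $n-3(d+1)-o(n)\geq d-o(n)$ vertices. If there are two such classes, take them as $V_i,V_{i'}$. If $V_i$ is the only one, it has a neighbor in another independent class $V_{i'}$. The vertices of $V_{i'}$ have $o(n)$ neighbors outside $V_i$, so they are adjacent to neither $V_j$ nor $V_k$. In both situations \eqref{eq:orth} holds with $g=0$.

Take $\xi=e_i-e_{i'}+e_j-e_k$. By \eqref{eq:orth}, $\xi^\top B\xi=-2+2=0$, and clearly $\sum_l\xi_lB_{ll}=0$. The vector $\nu$ equals $g+1$ on $V_j$ and $g-1$ on $V_k$. These values are odd if $g=0$. If $g\neq0$, then $B_{i'j}=B_{i'k}$, and $\nu$ equals $1$ on $V_{i'}$. Finally, $\nu$ has a zero entry because $n>4(d+1)$.
\end{proof}

Let $\mathcal J$ be a set of boundedly many classes, chosen as follows. In case (a), take the five cliques. In case (b), take the support of $\xi$, the two classes named in (b), and enough further classes that the form has rank at least four on the vectors of $\Sigma$ supported on $\mathcal J$. Nine further classes suffice, since by Lemma \ref{lem:rank} the Gram matrix of the vectors $e_i-e_1$ has a nonzero $4\times4$ minor.

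Let $a$ have $\lfloor n^{0.55}\rfloor$ entries of each sign in each class of $\mathcal J$, and be zero elsewhere. Then $\|Wa\|_\infty\leq1$ and $Q(a)=O(n^{0.55})$. Apply Lemma \ref{lem:complete} with $\mu_0=\theta-Q(a)-50L$. Proposition \ref{prop:block} and \eqref{eq:field} give a balanced design for which the integers
\[
\rho=\frac{\theta-Q(\x)}8,\qquad h_i=\sum_{v\in A}\nu_i(v)-\lfloor d/2\rfloor
\]
satisfy $1\leq\rho=O(L)$ and $h_i=O(L)$. Let $s\in\Sigma$ be an integer vector supported on $\mathcal J$ with entries $O(L)$. By the choice of $a$, we can change each $|A\cap V_i|$ by $s_i$. The design stays balanced, and $m(A)$ changes by
\[
F(s)=\tfrac12s^\top Bs+\sum_i(h_i-\tfrac12B_{ii})s_i.
\]
It suffices to find such an $s$ with $F(s)=\rho$.

\paragraph{Solution in case (a).}
We use the argument of Cauchy's lemma on polygonal numbers \citep{nathanson1987}. Number the five classes $1,\ldots,5$. With $t_i=h_i+s_i$, we need integers satisfying
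\[
\sum_{i=1}^5t_i=T:=\sum_{i=1}^5h_i,\qquad \sum_{i=1}^5t_i^2=M:=\sum_{i=1}^5h_i^2+2\rho.
\]
Any solution has entries $O(L)$. Choose $t_5$ within $1$ of $T/5$ so that $T'=T-t_5$ is odd. Then $M'=M-t_5^2$ is odd as well, and
\[
4M'-T'^2=4(M-T^2/5)-5(t_5-T/5)^2\geq8\rho-5>0.
\]
Legendre's theorem states that a positive integer is a sum of three squares if and only if it is not of the form $4^i(8j+7)$. Since $4M'-T'^2\equiv3\pmod8$, it equals $u^2+v^2+w^2$ with $u,v,w$ odd. Choose the sign of $w$ so that $4$ divides $T'+u+v+w$. The four integers
\[
\frac{T'+u+v+w}4,\quad\frac{T'+u-v-w}4,\quad\frac{T'-u+v-w}4,\quad\frac{T'-u-v+w}4
\]
have sum $T'$ and sum of squares $M'$, as required.

\paragraph{Solution in case (b).}
Put $\lambda=\sum_{v\in A}\nu(v)=\sum_i\xi_ih_i$. Since $\nu$ has entries of both parities, some vertex in $A$ and some vertex outside $A$ have entries of different parity. Swapping them if necessary, we make $\lambda$ odd while keeping $\rho,h_i=O(L)$. For every integer $j$,
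\begin{equation}\label{eq:line}
F(s+j\xi)=F(s)+j(\lambda+\xi^\top Bs).
\end{equation}

Choose integer vectors $\eta,\zeta_1,\zeta_2\in\Sigma$ supported on $\mathcal J$ such that $\xi^\top B\eta=2$, $\xi^\top B\zeta_1=\xi^\top B\zeta_2=0$, and the matrix $\Gamma=(\zeta_k^\top B\zeta_l)$ is nonsingular. The vector $\eta$ exists by (b). The other two exist because restricting a form to a hyperplane lowers its rank by at most two. Choose an odd prime $p$ modulo which $-\det\Gamma$ is a nonzero square. The restrictions of $B$ and $\xi$ to $\mathcal J$ have finitely many possibilities, so these three vectors and $p$ can be taken to be bounded.

Let $P$ be a power of $p$ in $[L,pL]$, and set
\[
s=\tfrac12(P-\lambda)\eta+k_1\zeta_1+k_2\zeta_2.
\]
Then $\lambda+\xi^\top Bs=P$. As a polynomial in $k=(k_1,k_2)$, $F(s)$ has quadratic part $\frac12k^\top\Gamma k$. By Hensel's lemma, this part factors modulo $P$ into two independent linear forms. An invertible affine substitution therefore turns $F(s)$ into $k_1k_2$ plus a constant modulo $P$. So we can choose $0\leq k_1,k_2<P$ with $F(s)\equiv\rho\pmod P$. The integer $j=\{\rho-F(s)\}/P$ is $O(L)$, and \eqref{eq:line} gives $F(s+j\xi)=\rho$. This completes Case 3 and the proof. \qed

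\subsection*{Proof of Proposition \ref{prop:ex1}}

Let $r$ be a large odd integer. Take disjoint cliques of sizes $r$ and $r+2$, together with $t$ disjoint edges. Choose $t$ so that $4$ divides $m$ and
\[
0<r^2+(r-2)^2-n\leq8.
\]
This is possible because increasing $t$ by one adds $1$ to $m$ and $2$ to $n$. Then $\Delta=r+1=(1+o(1))\sqrt{n/2}$.

Let $s_1,s_2$ be the sums of a doubly balanced design over the two large cliques. Subtracting the two balance equations gives $(r-2)s_1+rs_2=0$. Since $s_1$ is odd, $|s_1|\leq r$ and $\gcd(r,r-2)=1$, we must have $(s_1,s_2)=\pm(r,2-r)$. The sums $(r,2-r)$ do extend to a doubly balanced design: assign $-1$ to both ends of one of the $t$ edges and split the others. Thus (C1) holds. However, by \eqref{eq:cliques}, every doubly balanced design has $Q(\x)\geq r^2+(r-2)^2-n>0$. \qed

\subsection*{Proof of Proposition \ref{prop:ex2}}

The network is regular, $n$ is even, and $m=2d(d+1)$ is divisible by four. In a balanced design, the clique sums have the parity of $d+1$ and add to zero. Hence
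\[
(s_1,s_2,s_3,s_4)=(u+v+w,\;u-v-w,\;-u+v-w,\;-u-v+w)
\]
for the integers $u=(s_1+s_2)/2$, $v=(s_1+s_3)/2$ and $w=(s_1+s_4)/2$. By \eqref{eq:cliques},
\[
Q(\x)=4\{u^2+v^2+w^2-(d+1)\}.
\]
So an ideal design represents $d+1$ as a sum of three squares. Conversely, any such representation gives sums $s_j$ with the parity of $d+1$ and with $|s_j|\leq d+1$, and these are realized by an ideal design. Legendre's theorem finishes the proof. \qed

\end{document}
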